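\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ex}{\mathbb E}
\newcommand{\XCal}{\mathcal X}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\bm u}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bga}{\bm\gamma}
\newcommand{\bff}{\bm f}
\newcommand{\hs}{\hat\sigma}

\title{On the High-Probability Iteration Complexity of\\ Stochastic PDHG without Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic primal-dual hybrid gradient method (SPDHG) of Qiao, Lin, Qin and Lu for minimizing $\ex[l(x,\xi)]+r(Fx)$. It alternates two projected gradient steps and uses no extrapolation. Its known high-probability rate is $O(1/\sqrt T)$, even for strongly convex losses. Changing only the step-sizes and the averaging weights, we prove that the full duality gap is, with high probability, $O((L+\|F\|)/T+\sigma/\sqrt T)$ for convex losses. For $\mu$-strongly convex losses it is $O(\|F\|^2/(\mu T^2)+\sigma^2/(\mu T))$ plus an exponentially small term, and the primal domain may be unbounded. The terms in $\|F\|$ and $\sigma$ match the lower bounds for first-order methods, with no logarithmic factors in $T$. We also find the exact threshold for the product of the step-sizes $\beta$ and $s$: the analysis covers every value $\beta s\|F\|^2<2$, and for every value above $2$ all averages of the iterates can fail to approach the optimum.
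\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the regularized stochastic optimization problem
\begin{equation}\label{prob}
\min_{x\in\XCal}\ \Phi(x):=l(x)+r(Fx),\qquad l(x)=\ex[l(x,\xi)],
\end{equation}
where $\XCal\subset\RR^d$ is closed and convex, $l$ is a smooth convex loss, $F\neq0$ is a matrix, and $r$ is the support function of a compact convex set $\YCal$. The fused Lasso and graph-guided logistic regression are typical examples.

The proximal mapping of $r(F\cdot)$ is usually expensive, while projection onto $\YCal$ is often cheap. Qiao, Lin, Qin and Lu \cite{QLQL} therefore proposed SPDHG, which alternates a projected ascent step on $\YCal$ with a projected stochastic gradient step on $\XCal$. It is the stochastic form of the method of Arrow and Hurwicz \cite{AHU} and of Zhu and Chan \cite{ZC}, also called alternating gradient descent-ascent.

The high-probability theorems of \cite{QLQL} leave room in three respects. For convex losses the bound is of order $1/\sqrt T$ even when the gradients are exact. For strongly convex losses it still contains a noise term of order $1/\sqrt T$. Finally, the error is measured against one fixed saddle point, which does not control $\Phi(x)-\min\Phi$.

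\textbf{Our contribution:} We remove all three limitations without changing the iteration; see Table~\ref{tab}. Theorem~\ref{thm:convex} treats convex losses and Theorem~\ref{thm:strong} treats strongly convex ones. In both, the term in $\|F\|$ matches the lower bounds of Ouyang and Xu \cite{OX}, and the noise term has the optimal statistical order \cite{NY}. Theorem~\ref{thm:sharp} shows that our condition on the product of the step-sizes is sharp, apart from its endpoint.

The proof compares each iterate with all past and future iterates through a filter of infinite length. The future iterates depend on the current noise, so the usual martingale argument does not apply. We control this dependence by a stability estimate whose error terms are themselves bounded by the filter.

\textbf{Related work:} For the deterministic Arrow--Hurwicz method, Chambolle and Pock \cite{CP} proved the ergodic rate $O(1/\sqrt T)$. The iterates themselves need not converge \cite{HXY}. The ergodic rate $O(1/T)$ was obtained for unconstrained bilinear games by Bailey, Gidel and Piliouras \cite{BGP}, and for matrix games, with a game-dependent step-size, by Nan et al.\ \cite{Nan1,Nan2}.

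The closest result we know is reported by Tyurin et al.\ \cite[Table~78]{LT}: an $O(1/T)$ rate for constant-step Arrow--Hurwicz on bounded convex sets with Lipschitz composite terms. Our comparison relies on that summary, and we do not claim the deterministic $O(1/T)$ rate on bounded sets as new. To our knowledge, the stochastic bounds, the $O(1/T^2)$ coupling term under strong convexity, the estimates independent of the primal diameter, and the threshold $2$ are new for this iteration.

Other algorithms obtain fast rates through extrapolation and momentum. Chen, Lan and Ouyang \cite{CLO} attain the optimal rate for convex losses. For strongly convex losses, the restart scheme of Zhao \cite{Zhao} reaches accuracy $\epsilon$ with probability $1-e^{-\Omega}$, and the noise term in its complexity is $\frac{\sigma^2}{\mu\epsilon}(\Omega+\log\log\frac1\epsilon)$. Theorem~\ref{thm:strong} gives $\frac{\sigma^2}{\mu\epsilon}(\Omega+1)$. On the other hand, both methods have an accelerated dependence on $L$, whereas ours is that of plain gradient descent.

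Several tools are borrowed. The filter is a multiplier in the sense of Zames and Falb \cite{ZF} and Willems and Brockett \cite{WB}; see \cite{LRP} for such multipliers in optimization. The quadratic energy in Lemma~\ref{lem:stab} is that of \cite{BGP}, and the role of summable projection residuals was identified in \cite{Nan1,Nan2}. A long initial phase followed by doubling stages appears in \cite{AFGO}.

\section{Problem Set-Ups}
\subsection{Assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|F\|$ for the spectral norm, and $\|Z\|_p=(\ex|Z|^p)^{1/p}$. The assumptions are those of \cite{QLQL}, except that the diameter $D_x$ of $\XCal$ may be infinite. The first four are always in force.

\begin{assumption}\label{a1}
Problem~\eqref{prob} has a minimizer $x^*$.
\end{assumption}
\begin{assumption}\label{a2}
The function $l$ is convex and continuously differentiable, and $\nabla l$ is $L$-Lipschitz on $\XCal$, where $L>0$.
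\end{assumption}
\begin{assumption}\label{a3}
$r(v)=\max_{y\in\YCal}\ip yv$, where $\YCal$ is compact and convex with diameter $D_y$.
\end{assumption}
\begin{assumption}\label{a4}
For all $x\in\XCal$,
\[
\ex[\nabla l(x,\xi)]=\nabla l(x),\qquad \ex\exp\big(|\nabla l(x,\xi)-\nabla l(x)|^2/\sigma^2\big)\le e .
\]
The value $\sigma=0$ stands for exact gradients.
\end{assumption}
\begin{assumption}[optional]\label{a5}
There is $\mu>0$ such that $l(x')\ge l(x)+\ip{\nabla l(x)}{x'-x}+\frac\mu2|x'-x|^2$ for all $x,x'\in\XCal$.
\end{assumption}

Let $\Pi$ denote Euclidean projection and let $\mathcal V=\operatorname{span}(\XCal-\XCal)$. Assumption~\ref{a2} gives the Baillon--Haddad inequality
\begin{equation}\label{BH}
|\Pi_{\mathcal V}(\nabla l(x)-\nabla l(x'))|^2\le L\ip{\nabla l(x)-\nabla l(x')}{x-x'},\qquad x,x'\in\XCal .
\end{equation}
Indeed, restrict $l$ to the affine hull of $\XCal$. If the restriction is $C^2$, the difference of its gradients is a symmetric matrix with spectrum in $[0,L]$ applied to $x-x'$, and \eqref{BH} follows. In general, mollify in the relative interior of $\XCal$ and pass to the limit.

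\subsection{Convex-Concave Saddle Point Problem}
Problem~\eqref{prob} is equivalent to
\[
\min_{x\in\XCal}\max_{y\in\YCal}\ P(y,x):=l(x)+\ip y{Fx}.
\]
The optimality condition at $x^*$ provides $y^*\in\partial r(Fx^*)$ such that $(x^*,y^*)$ is a saddle point. We measure the error by the duality gap
\[
\Gap(x,y)=\max_{y'\in\YCal}P(y',x)-\inf_{x'\in\XCal}P(y,x').
\]
\begin{remark}
The gap dominates both $\Phi(x)-\Phi(x^*)$ and the quantity $P(y^*,x)-P(y,x^*)$ bounded in \cite{QLQL}. The latter can vanish identically, as it does for $l=0$, $F=1$ and $\XCal=\YCal=[-1,1]$.
\end{remark}

\section{The Algorithm and Convergence Results}
\subsection{Algorithm}
Algorithm~\ref{alg} is the iteration of \cite{QLQL} with constant step-sizes.

\begin{algorithm}[ht]
\caption{SPDHG with step-sizes $\beta,s$ and length $T$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x^0\in\XCal$, $y^0\in\YCal$.
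\FOR{$k=1,\dots,T$}
\STATE Draw an independent copy $\xi^k$ of $\xi$.
\STATE $y^k=\Pi_{\YCal}\big[y^{k-1}+sFx^{k-1}\big]$.
\STATE $x^k=\Pi_{\XCal}\big[x^{k-1}-\beta(\nabla l(x^{k-1},\xi^k)+F^\top y^k)\big]$.
\ENDFOR
\STATE \textbf{Output:} $\bar x=\frac1T\sum_{k=1}^Tx^k$ and $\bar y=\frac1T\sum_{k=1}^Ty^k$.
\end{algorithmic}
\end{algorithm}

\textbf{The Step-Sizes:} We require
\begin{equation}\label{steps}
\eta:=\sqrt{\beta s}\,\|F\|<\sqrt2,\qquad \beta L\le\frac{\tau^3}{4},\qquad\text{where }\ \tau:=\frac{\sqrt2-\eta}{4}.
\end{equation}
For example, \eqref{steps} holds with $\eta=1/2$ when
\begin{equation}\label{default}
\beta\le\frac1{400L},\qquad s=\frac1{4\beta\|F\|^2}.
\end{equation}
Apart from $\sqrt2$, we have not optimized the constants.

\begin{table}[ht]
\caption{Coupling and noise terms at a fixed confidence level, up to constant factors.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
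\begin{tabular}{|c|c|c|c|c|}\hline
 &\multicolumn{2}{c|}{General convex}&\multicolumn{2}{c|}{Strongly convex}\\ \hline
 &Coupling&Noise&Coupling&Noise\\ \hline
\cite{QLQL}&$(D_x^2+\|F\|^2D_y^2)/\sqrt T$&$(\sigma D_x+\sigma^2)/\sqrt T$&$\|F\|^2D_y^2/(\mu T)$&$\sigma D_x/\sqrt T$\\ \hline
Here&$\|F\|D_xD_y/T$&$\sigma D_x/\sqrt T$&$\|F\|^2D_y^2/(\mu T^2)$&$\sigma^2/(\mu T)$\\ \hline
\end{tabular}
\end{table}

\subsection{Convergence under convex objective functions}
\begin{theorem}\label{thm:convex}
Suppose that $D_x<\infty$ and \eqref{steps} holds. There is a constant $C_\eta$, depending only on $\eta$, such that for every $T\ge1$ and $\Omega>0$, with probability at least $1-e^{-\Omega}$,
\begin{equation}\label{main}
\Gap(\bar x,\bar y)\le C_\eta\left[\frac1T\Big(\frac{D_x^2}\beta+\frac{D_y^2}s\Big)+(1+\Omega)\beta\sigma^2\right].
\end{equation}
If $\sigma=0$, one may take $C_\eta=49/\tau^2$. In particular, for
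\[
\beta=\min\Big\{\frac1{400L},\ \frac{D_x}{\|F\|D_y},\ \frac{D_x}{\sigma\sqrt{(1+\Omega)T}}\Big\}
\]
and $s$ as in \eqref{default}, we have with the same probability and an absolute constant $C$
\[
\Gap(\bar x,\bar y)\le C\left[\frac{LD_x^2+\|F\|D_xD_y}{T}+\sigma D_x\sqrt{\frac{1+\Omega}T}\,\right].
\]
\end{theorem}

The bound holds from every starting point. If the horizon is unknown, one may therefore run consecutive stages of lengths $1,2,4,\dots$ and report the average over the last completed stage, at the cost of a constant factor.

\subsection{Convergence under strongly convex objective functions}
Fix a constant $a\ge1$ and put $n_0=\lceil400aL/\mu\rceil$. A \emph{stage of length $n$} consists of $n$ iterations of Algorithm~\ref{alg} with $\beta=a/(\mu n)$ and $s$ as in \eqref{default}. Each stage continues from the last iterate of the preceding one.

Given a budget $T\ge4n_0$, run $\lfloor T/(2n_0)\rfloor$ stages of length $n_0$. Then run stages of lengths $2n_0,4n_0,8n_0,\dots$ for as long as they fit in the budget. Let $(\bar x,\bar y)$ be the average over the last stage.

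\begin{theorem}\label{thm:strong}
There are absolute constants $a$ and $C$ with the following property. Under Assumption~\ref{a5}, for every $T\ge4n_0$ and $\Omega>0$, with probability at least $1-e^{-\Omega}$,
\[
\Gap(\bar x,\bar y)\le C\left[\mu|x^0-x^*|^2e^{-T/(2n_0)}+\frac{\|F\|^2D_y^2}{\mu T^2}+\frac{(1+\Omega)\sigma^2}{\mu T}\right].
\]
\end{theorem}

Here $\XCal$ may be unbounded, and the schedule does not use $\sigma$, $\Omega$, $D_y$ or $|x^0-x^*|$. In both theorems, the proof also bounds $\ex\Gap(\bar x,\bar y)$ by the right-hand side with $\Omega=0$.

\subsection{Sharpness of the step-size condition}
\begin{theorem}\label{thm:sharp}
Let $\beta,s,\kappa>0$ satisfy $\beta s\kappa^2>2$. There is an instance with compact $\XCal\subset\RR^3$, linear $l$, $\sigma=0$ and $\|F\|=\kappa$, and a starting point, such that every convex combination $x$ of the primal iterates satisfies
\[
\Phi(x)-\Phi(x^*)\ge\frac{\beta s\kappa^2-2}{2\beta}.
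\]
\end{theorem}

\section{Technical Proofs}
Below, $C$ denotes constants that depend only on $\eta$ and may change from line to line.

Until the proofs of the theorems, we work with the variables $x/\sqrt\beta$ and $y/\sqrt s$ and keep the names $x,y,\XCal,\YCal,l$. This leaves the values of $P$ unchanged and makes both step-sizes equal to $1$. The parameters become
\[
K=\sqrt{\beta s}\,F,\qquad\|K\|=\eta,\qquad\hat L=\beta L,\qquad\hat\mu=\beta\mu,\qquad\hs=\sqrt\beta\,\sigma .
\]
The squared diameters of $\XCal$ and $\YCal$ become $D_x^2/\beta$ and $D_y^2/s$. We set $\mu=0$ when Assumption~\ref{a5} is not imposed.

Write $z=(x,y)$ and regard $l$ as a function of $z$. Put
\[
Gz=(K^\top y,-Kx),\qquad N^*=-\nabla l(z^*)-Gz^* .
\]
Let $g(z)=g_1(x)+g_2(y)$ be closed and convex, with domain in $\XCal\times\YCal$ and $N^*\in\partial g(z^*)$. A \emph{trajectory} is a sequence with $z^0\in\XCal\times\YCal$ and
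\begin{equation}\label{traj}
z^k-z^{k-1}+(K^\top y^k,-Kx^{k-1})+N^k+\nabla l(z^{k-1})+\delta^k=0,\qquad N^k\in\partial g(z^k),
\end{equation}
where the errors $\delta^k$ have zero $y$-component. Thus $y^k$ and then $x^k$ are obtained by proximal steps. Algorithm~\ref{alg} is the case where $g$ is the indicator of $\XCal\times\YCal$ and $\delta^k$ is the gradient noise. The constant sequence $z^*$ is a trajectory with zero errors.

For a trajectory, define
\[
u^k=z^k-z^*,\quad\nu^k=N^k-N^*,\quad\gamma^k=\nabla l(z^k)-\nabla l(z^*),\quad b^k=u^k+(0,Ku_x^k)-\gamma^k .
\]
Note that $|b^k|\le(1+\eta+\hat L)|u^k|\le3|u^k|$. For $k\ge2$, define the residual $\rho_k=\rho_k^g+\rho_k^l$ by
\[
\rho^g_k=g(z^{k-1})-g(z^k)-\ip{N^k}{z^{k-1}-z^k},\qquad
\rho^l_k=l(z^k)-l(z^{k-1})-\ip{\nabla l(z^{k-1})}{z^k-z^{k-1}} .
\]
The two sums to be controlled are
\[
M_n=\sum_{k=1}^n\big(\ip{\nu^k}{u^k}+\ip{\gamma^k}{u^k}\big),\qquad R_n=\sum_{k=2}^n\rho_k .
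\]
All their terms are nonnegative by convexity.

\subsection{Key lemmas for the pathwise analysis}
On square-summable sequences $\bu=(\bu_x,\bu_y)$ indexed by $\ZZ$, define the shift $(S\bu)^k=\bu^{k-1}$ and the operator
\[
A=\begin{pmatrix}I-S&K^\top\\-KS&I-S\end{pmatrix}.
\]
We use $\ip\cdot\cdot$ and $|\cdot|$ for sequences as well. Since $S^*=S^{-1}$, we have $A^*=-S^{-1}A$. As $A$ commutes with $S$, this gives
\begin{equation}\label{sym}
\ip{A\bu}{(S^{-j}+S^{j+1})\bu}=0\qquad\text{for all }j\in\ZZ .
\end{equation}

\begin{lemma}\label{lem:filter}
There are real numbers $h_0=1,h_1,h_2,\dots$, depending only on $\eta$, with
\[
\sum_{j\ge1}|h_j|\le1-\tfrac34\tau^2,\qquad\sum_{j\ge0}(j+1)|h_j|<\infty,
\]
such that $Q=\sum_{j\ge0}h_j(S^{-j}-S^{j+1})$ satisfies $\ip{A\bu}{Q\bu}\ge\frac\tau2|Q\bu|^2$ for all $\bu$.
\end{lemma}
\begin{proof}
Let $\theta$ be the odd $2\pi$-periodic function equal to $\max\{-\cos2t,0\}$ on $[0,\pi]$. It is symmetric about $\pi/2$, so its sine series contains only odd frequencies $m$. The coefficients are
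\[
\frac2\pi\sin\frac{m\pi}2\int_{-\pi/4}^{\pi/4}\cos2t\,\cos mt\,dt=\frac8\pi\cdot\frac{\sin(m\pi/2)\cos(m\pi/4)}{4-m^2}.
\]
Define
\[
h(t)=c\int_{t-\tau}^{t+\tau}\theta(t')\,dt'=\sum_{j\ge0}h_j\sin((2j+1)t),
\]
with $c>0$ chosen so that $h_0=1$. For $m=2j+1\ge3$,
\[
|h_j|=\frac3{m^2-4}\cdot\frac{|\sin m\tau|}{m\sin\tau}=O(j^{-3}).
\]
The first factors sum to $1$ by telescoping. The second factor is at most $1$, and equals $1-\frac43\sin^2\tau$ for $m=3$. Since $\tau^2\le1/8$, we get $\sum_{j\ge1}|h_j|\le1-\frac45\sin^2\tau\le1-\frac34\tau^2$.

On $[0,\pi]$ we have $0\le h\le2$, and $h$ vanishes outside $[\pi/4-\tau,3\pi/4+\tau]$. On that interval, $2\sin t\ge\sqrt2-2\tau=\eta+2\tau$.

Apply the Fourier transform $\bu\mapsto\sum_k\bu^ke^{-2ikt}$, $t\in[0,\pi]$. The symbol of $S$ is $e^{-2it}$, and that of $Q$ is $q(t)=2ie^{-it}h(t)$. Hence the symbol of $Q^*A$ is the Hermitian matrix
\[
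2h(t)\begin{pmatrix}2\sin t\,I&-ie^{it}K^\top\\ie^{-it}K&2\sin t\,I\end{pmatrix}.
\]
Its eigenvalues are at least $2h(t)(2\sin t-\eta)\ge4\tau h(t)\ge\frac\tau2|q(t)|^2$. Parseval's identity finishes the proof.
\end{proof}

Fix a trajectory and $n\ge1$. Let $\bu,\bnu,\bga$ agree with $u^k,\nu^k,\gamma^k$ for $1\le k\le n$ and vanish elsewhere. Subtracting from \eqref{traj} the same equation for $z^*$ gives
\begin{equation}\label{system}
A\bu+\bnu+S\bga=\bff,\qquad\bff^k=b^0\,\mathbf 1_{k=1}-b^n\,\mathbf 1_{k=n+1}-\delta^k\,\mathbf 1_{1\le k\le n}.
\end{equation}

\begin{lemma}\label{lem:key}
Assume \eqref{steps}, and let
\[
\Xi_n=\sum_{j\ge0}|h_j|\big(|\ip\bff{S^{-j}\bu}|+|\ip\bff{S^{j+1}\bu}|\big).
\]
Then $M_n\le2\Xi_n/\tau^2$ and $R_n\le2M_n+\Xi_n$.
\end{lemma}
\begin{proof}
For $j\in\ZZ$ put $E(j)=\ip\bnu{S^j\bu}+\ip\bga{S^{-j}\bu}$, so that $E(0)=M_n$.

Let $\tilde g(u)=g(z^*+u)-g(z^*)-\ip{N^*}u$. Then $\tilde g(0)=0$ and $\bnu^k\in\partial\tilde g(\bu^k)$ for every $k\in\ZZ$. Since a shift does not change $\sum_k\tilde g(\bu^k)$,
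\[
\ip\bnu{\bu-S^j\bu}=\sum_{k\in\ZZ}\big[\tilde g(\bu^{k-j})-\tilde g(\bu^k)-\ip{\bnu^k}{\bu^{k-j}-\bu^k}\big].
\]
All summands are nonnegative, and for $j=1$ they include $\rho^g_2,\dots,\rho^g_n$. The same argument applies to $\ip\bga{\bu-S^{-j}\bu}$ with $l$ in place of $g$. For $j=1$ its summands include $\rho^l_2,\dots,\rho^l_n$. Therefore
\begin{equation}\label{cyc}
E(j)\le M_n\quad\text{for all }j,\qquad R_n\le E(0)-E(1).
\end{equation}

By \eqref{system} and \eqref{sym},
\[
\chi_j:=E(-j)+E(j+1)=\ip{\bnu+S\bga}{(S^{-j}+S^{j+1})\bu}=\ip\bff{(S^{-j}+S^{j+1})\bu}.
\]
In particular $E(0)-E(1)=2M_n-\chi_0$, which proves the bound on $R_n$. For $j\ge1$, \eqref{cyc} gives
\[
|E(-j)-E(j+1)|=2\max\{E(-j),E(j+1)\}-\chi_j\le2M_n+|\chi_j| .
\]
Using Lemma~\ref{lem:filter}, we obtain
\begin{equation}\label{lower}
\ip{\bnu-S\bga}{Q\bu}=\sum_{j\ge0}h_j\big(E(-j)-E(j+1)\big)\ge\tfrac32\tau^2M_n-\Xi_n .
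\end{equation}

For an upper bound, note that the $x$-components of $Q\bu$ lie in $\mathcal V$. So \eqref{BH} gives $|\ip{S\bga}{Q\bu}|\le(\hat LM_n)^{1/2}|Q\bu|$. By \eqref{system}, Lemma~\ref{lem:filter} and \eqref{steps},
\begin{align*}
\ip{\bnu-S\bga}{Q\bu}&=\ip\bff{Q\bu}-\ip{A\bu}{Q\bu}-2\ip{S\bga}{Q\bu}\\
&\le\Xi_n-\tfrac\tau2|Q\bu|^2+2(\hat LM_n)^{1/2}|Q\bu|\\
&\le\Xi_n+2\hat LM_n/\tau\ \le\ \Xi_n+\tfrac12\tau^2M_n .
\end{align*}
Together with \eqref{lower}, this yields $\tau^2M_n\le2\Xi_n$.
\end{proof}

The next lemma shows that two trajectories can separate only through their residuals and their errors. For $v=(v_x,v_y)$ let $H(v)=|v|^2+\ip{Kv_x}{v_y}$. Since $\eta<\sqrt2$, we have $\frac14|v|^2\le H(v)\le2|v|^2$.

\begin{lemma}\label{lem:stab}
Let $z$ and $\tilde z$ be trajectories for the same $g$, and let $v^k=z^k-\tilde z^k$. For $k\ge2$,
\[
H(v^k)\le H(v^{k-1})+\rho_k+\tilde\rho_k-\ip{\delta^k-\tilde\delta^k}{v^k+v^{k-1}} .
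\]
\end{lemma}
\begin{proof}
Put $\zeta=N^k+\nabla l(z^{k-1})$ and define $\tilde\zeta$ likewise. Subtract the two equations \eqref{traj} and take the inner product with $v^k+v^{k-1}$. This gives
\[
H(v^k)-H(v^{k-1})=-\ip{\zeta-\tilde\zeta+\delta^k-\tilde\delta^k}{v^k+v^{k-1}} .
\]
Let $\psi=g+l$. The subgradient inequalities for $g$ at $z^k$ and for $l$ at $z^{k-1}$ imply
\[
\psi(\tilde z^k)\ge\psi(z^k)-\ip\zeta{v^k}-\rho^l_k,\qquad
\psi(\tilde z^{k-1})\ge\psi(z^{k-1})-\ip\zeta{v^{k-1}}-\rho^g_k .
\]
Add these to the same inequalities with the trajectories exchanged. The values of $\psi$ cancel, leaving $-\ip{\zeta-\tilde\zeta}{v^k+v^{k-1}}\le\rho_k+\tilde\rho_k$.
\end{proof}

\subsection{Key lemmas for high-probability analysis}
From now on $\delta^1,\dots,\delta^T$ are the rescaled gradient errors of Algorithm~\ref{alg}. Let $\mathcal F_k$ be generated by $\xi^1,\dots,\xi^k$, and write $\ex_k=\ex[\,\cdot\mid\mathcal F_k]$. By Assumption~\ref{a4}, $\ex_{k-1}\delta^k=0$ and $\ex_{k-1}\exp(|\delta^k|^2/\hs^2)\le e$. Jensen's inequality then gives $\ex_{k-1}|\delta^k|^2\le\hs^2$. Put $\Delta=\sum_{k=1}^T|\delta^k|^2$.

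The following estimates are standard. Part (a) uses the method of mixtures \cite{PKL}, and the factor $p$ in part (c) is the dual Doob inequality \cite{BDG}.

\begin{lemma}\label{lem:prob}
Let $p\ge1$.
\begin{enumerate}
\item[(a)] If $w^k$ is $\mathcal F_{k-1}$-measurable and $V_t=\sum_{k\le t}|w^k|^2$, then
\[
\Big\|\max_{t\le T}\Big|\sum_{k\le t}\ip{\delta^k}{w^k}\Big|\Big\|_p\le C\hs\sqrt{p\|V_T\|_p}.
\]
\item[(b)] $\|\Delta\|_p\le\hs^2(T+p)$ and $\big\||\sum_{k\le T}\delta^k|^2\big\|_p\le CpT\hs^2$.
\item[(c)] For nonnegative random variables $Z_1,\dots,Z_T$, $\ \|\sum_k\ex_{k-1}Z_k\|_p\le\min\{p,T\}\,\|\sum_kZ_k\|_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $\hs>0$ and $0<\alpha:=\|V_T\|_p<\infty$. For real $\lambda$,
\[
\ex_{k-1}\exp(\lambda\ip{\delta^k}{w^k})\le\exp(\lambda^2\hs^2|w^k|^2).
\]
If $|\lambda|\hs|w^k|\le1$, this follows from $e^t\le t+e^{t^2}$ and Jensen's inequality. Otherwise use $\lambda\ip{\delta^k}{w^k}\le\frac12\lambda^2\hs^2|w^k|^2+\frac12|\delta^k|^2/\hs^2$.

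So with $m_t=\sum_{k\le t}\ip{\delta^k}{w^k}$, the process $\exp(\lambda m_t-\lambda^2\hs^2V_t)$ is a supermartingale. Integrating against the probability density proportional to $\exp(-\lambda^2\hs^2\alpha)$ gives the supermartingale
\[
\Lambda_t=(1+V_t/\alpha)^{-1/2}\exp\frac{m_t^2}{4\hs^2(\alpha+V_t)},\qquad\Lambda_0=1 .
\]
Consequently
\[
\max_tm_t^2\le4\hs^2(\alpha+V_T)\big[\log\max_t\Lambda_t+\log(1+V_T/\alpha)\big].
\]
By Ville's and Markov's inequalities, each logarithm exceeds $\omega>0$ with probability at most $2e^{-\omega}$. Hence the bracket has $L^p$-norm at most $Cp$. The Cauchy--Schwarz inequality gives (a).

(b) We have $\ex\exp(\Delta/\hs^2)\le e^T$. So $\Delta/\hs^2-T$ is stochastically dominated by a standard exponential variable, whose $L^p$-norm is at most $p$. Next, let $w^k=\sum_{i<k}\delta^i$ and $B=\|\max_{t\le T}|w^{t+1}|^2\|_p<\infty$. The identity $|w^{t+1}|^2=\sum_{k\le t}(2\ip{\delta^k}{w^k}+|\delta^k|^2)$ and (a) give $B\le C\hs\sqrt{pTB}+\hs^2(T+p)$. Thus $B\le CpT\hs^2$.

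(c) The factor $T$ follows from the triangle inequality. Let $p'$ be conjugate to $p$, and let $Y\ge0$ with $\|Y\|_{p'}=1$. By Doob's inequality,
\[
\ex\Big[Y\sum_k\ex_{k-1}Z_k\Big]=\ex\sum_kZ_k\,\ex_{k-1}Y\le\Big\|\sum_kZ_k\Big\|_p\big\|\max_k\ex_{k-1}Y\big\|_{p'}\le p\Big\|\sum_kZ_k\Big\|_p .\qedhere
\]
\end{proof}

We come to the main estimate. It involves neither diameter.

\begin{lemma}\label{lem:moment}
Run Algorithm~\ref{alg} under \eqref{steps}, and put
\[
U_T=\max_{0\le k\le T}|u^k|,\qquad\bar f=b^0-b^T-\sum_{k=1}^T\delta^k,\qquad\Theta=U_T^2+M_T+|\bar f|^2 .
\]
Then $\|\Theta\|_p\le C(|u^0|^2+pT\hs^2)$ for every $p\ge1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a damped trajectory.} We first remove the terminal term $b^n$ from \eqref{system}. Take $\varepsilon>0$ so small that $x^0\in\XCal_\varepsilon:=\{x\in\XCal:|x-x^*|\le1/\varepsilon\}$. Let $g$ be the indicator of $\XCal_\varepsilon\times\YCal$ plus $\frac\varepsilon2|z-z^*|^2$. Consider the infinite trajectory for this $g$ that starts at $z^0$, uses the errors $\delta^1,\dots,\delta^T$ of the actual run, and has $\delta^k=0$ for $k>T$. In Steps 1--3 all notation refers to this trajectory. The constants $C$ do not depend on $\varepsilon$.

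The variable $U=\sup_{k\ge0}|u^k|$ is bounded by a deterministic number. For $j\in\ZZ$ put
\[
W_j=\max_{t\le T}\Big|\sum_{k=1}^t\ip{\delta^k}{u^{k+j}}\Big|,\qquad W=\sum_{j\ge0}|h_j|(W_j+W_{-j-1}),
\]
where terms with $k+j\le0$ are omitted.

For all $n$ and $j$ we have $|\ip\bff{S^j\bu}|\le6U^2+U\sum_k|\delta^k|$. By Lemma~\ref{lem:key}, $M_n$ is bounded in $n$ on each sample path. Strong convexity of $g$ gives $M_n\ge\varepsilon\sum_{k=1}^n|u^k|^2$, so $u^n\to0$ and $b^n\to0$. It follows that
\[
\limsup_{n\to\infty}|\ip\bff{S^{-j}\bu}|\le3|u^0|U+W_j\qquad(j\in\ZZ).
\]
Letting $n\to\infty$ in Lemma~\ref{lem:key}, with dominated convergence in $j$, we get
\[
M_\infty+R_\infty\le C(|u^0|U+W).
\]
Proximal maps are nonexpansive, so $|u^1|\le C(|u^0|+|\delta^1|)$. Summing Lemma~\ref{lem:stab} with $\tilde z\equiv z^*$ therefore gives
\[
U^2\le C(|u^0|^2+\Delta+R_\infty+W_0+W_{-1}).
\]
Combining the last two inequalities and using Young's inequality on $|u^0|U$,
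\begin{equation}\label{Gamma}
\Gamma:=U^2+M_\infty+R_\infty\le C(|u^0|^2+\Delta+W).
\end{equation}
Since $W\le4U\sum_k|\delta^k|$, all moments of $\Gamma$ are finite.

\emph{Step 2: dependence of future iterates on the noise.} For $j\ge0$ let
\[
B_j=\sum_{k=1}^T|u^{k+j}-\ex_{k-1}u^{k+j}|^2 .
\]
Fix $k\le T$. Construct $\tilde z$ and $\tilde\delta$ exactly as $z$ and $\delta$, but with $\xi^k,\dots,\xi^T$ replaced by independent copies. Let $v=z-\tilde z$ and $\bar v=\max_{k\le i\le k+j}|v^i|$. Then $v^{k-1}=0$ and $y^k=\tilde y^k$, so $|v^k|\le|\delta^k-\tilde\delta^k|$. By Lemma~\ref{lem:stab},
\[
\tfrac14\bar v^2\le2|\delta^k-\tilde\delta^k|^2+\sum_{i=k+1}^{k+j}\big(\rho_i+\tilde\rho_i+2\bar v|\delta^i-\tilde\delta^i|\big).
\]
The Young and Cauchy--Schwarz inequalities give
\[
|v^{k+j}|^2\le C\sum_{i=k+1}^{k+j}(\rho_i+\tilde\rho_i)+C(j+1)\sum_{i=k}^{k+j}\big(|\delta^i|^2+|\tilde\delta^i|^2\big).
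\]
Averaging over the copies turns $\tilde u^{k+j}$ into $\ex_{k-1}u^{k+j}$ and $\tilde\rho_i$ into $\ex_{k-1}\rho_i$. Apply Jensen's inequality and sum over $k$:
\[
B_j\le C\Big[jR_\infty+\sum_{i=1}^j\sum_{k=1}^T\ex_{k-1}\rho_{k+i}+(j+1)^2(\Delta+T\hs^2)\Big].
\]
By Lemma~\ref{lem:prob}(b) and (c),
\begin{equation}\label{Bj}
\|B_j\|_p\le C(j+1)^2\big[\min\{p,T\}\|\Gamma\|_p+\hs^2(T+p)\big].
\end{equation}

\emph{Step 3: closing the estimate.} If $j<0$, then $u^{k+j}$ is $\mathcal F_{k-1}$-measurable, and Lemma~\ref{lem:prob}(a) gives $\|W_j\|_p\le C\hs\sqrt{pT\|\Gamma\|_p}$.

If $j\ge0$, put $w^k=\ex_{k-1}u^{k+j}$. Then $\||w^k|^2\|_p\le\|\Gamma\|_p$ by Jensen's inequality, and
\[
W_j\le\max_{t\le T}\Big|\sum_{k\le t}\ip{\delta^k}{w^k}\Big|+\sqrt{\Delta B_j}.
\]
Bound the first term by Lemma~\ref{lem:prob}(a). For the second, use $\|\sqrt{\Delta B_j}\|_p^2\le\|\Delta\|_p\|B_j\|_p$, then \eqref{Bj} and $(T+p)\min\{p,T\}\le2pT$. In both cases we obtain
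\[
\|W_j\|_p\le C(|j|+1)\Big[\hs\sqrt{pT\|\Gamma\|_p}+pT\hs^2\Big].
\]
Since $\sum_j(j+1)|h_j|<\infty$, inequality \eqref{Gamma} becomes
\[
\|\Gamma\|_p\le C\Big[|u^0|^2+pT\hs^2+\hs\sqrt{pT\|\Gamma\|_p}\Big].
\]
As $\|\Gamma\|_p$ is finite, it follows that $\|\Gamma\|_p\le C(|u^0|^2+pT\hs^2)$.

\emph{Step 4: removing the damping.} The damped proximal maps are
\[
w\mapsto\Pi_{\XCal_\varepsilon}\Big[\frac{w+\varepsilon x^*}{1+\varepsilon}\Big]\qquad\text{and}\qquad w\mapsto\Pi_{\YCal}\Big[\frac{w+\varepsilon y^*}{1+\varepsilon}\Big],
\]
and $\Pi_{\XCal_\varepsilon}=\Pi_\XCal$ on the ball of radius $1/\varepsilon$ about $x^*$. By induction on $k\le T$, the damped iterates converge on each sample path to the actual ones as $\varepsilon\to0$. By \eqref{traj}, so do the vectors $N^k$. Fatou's lemma gives the claimed bound for $U_T^2+M_T$. The bound for $|\bar f|^2$ follows from $|\bar f|\le6U_T+|\sum_k\delta^k|$ and Lemma~\ref{lem:prob}(b).
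\end{proof}

\subsection{Convergence under convex objectives}
\begin{lemma}\label{lem:gap}
For every $z=(x,y)\in\XCal\times\YCal$, the output of Algorithm~\ref{alg} satisfies
\[
T\big[P(y,\bar x)-P(\bar y,x)\big]\le M_T-\ip{\bar f}{z-z^*}-\frac{\hat\mu T}2|\bar x-x|^2 .
\]
\end{lemma}
\begin{proof}
We have $\ip{N^k}{z^k-z}\ge0$ and $\ip y{Kx^k}-\ip{y^k}{Kx}=\ip{Gz^k}{z^k-z}$. By the (strong) convexity of $l$ and the definition of $N^*$,
\begin{align*}
P(y,x^k)-P(y^k,x)+\frac{\hat\mu}2|x^k-x|^2&\le\ip{N^k+\nabla l(z^k)+Gz^k}{z^k-z}\\
&=\ip{\nu^k+\gamma^k+Gu^k}{u^k-(z-z^*)} .
\end{align*}
Here $\ip{Gu^k}{u^k}=0$. Summing \eqref{system} with $n=T$ over all $k\in\ZZ$ gives $\sum_{k=1}^T(\nu^k+\gamma^k+Gu^k)=\bar f$. Now sum the display over $k$ and apply Jensen's inequality.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:convex}}
Let $D^2=D_x^2/\beta+D_y^2/s$. By Lemma~\ref{lem:gap},
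\[
T\Gap(\bar x,\bar y)\le M_T+D|\bar f|\le\Theta+D^2 .
\]
Lemma~\ref{lem:moment} gives $\|\Gap(\bar x,\bar y)\|_p\le C(D^2/T+p\beta\sigma^2)$. Take $p=1+\Omega$ in Markov's inequality
\begin{equation}\label{markov}
\Prob\big(Z>e\|Z\|_p\big)\le e^{-p}
\end{equation}
to obtain \eqref{main}. The bound for the stated choice of $\beta$ follows by substitution.

If $\sigma=0$, then $|\bar f|\le6D$ and $|\ip\bff{S^j\bu}|\le6D^2$ for all $j$, so $\Xi_T\le24D^2$. By Lemma~\ref{lem:key} and $\tau^2\le1/8$,
\[
T\Gap(\bar x,\bar y)\le48D^2/\tau^2+6D^2\le49D^2/\tau^2 .
\]
This completes the proof. \qed

\subsection{Convergence under strongly convex objectives}
\begin{lemma}\label{lem:stage}
Suppose that Assumption~\ref{a5} and \eqref{steps} hold, and that $a:=\hat\mu T\ge1$. For every $p\ge1$,
\begin{align}
T\,\|\Gap(\bar x,\bar y)\|_p&\le C\big(|u_x^0|^2+D_y^2/s+pT\hs^2\big),\label{s1}\\
\big\||u^T|^2\big\|_p&\le C\big(a^{-1/2}|u_x^0|^2+D_y^2/s+pT\hs^2\big).\label{s2}
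\end{align}
The constant $C$ does not depend on $a$.
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:gap}, use $|z-z^*|\le|x-\bar x|+U_T+D_y/\sqrt s$ and Young's inequality. Since $\hat\mu T\ge1$, this gives $T\Gap(\bar x,\bar y)\le2\Theta+D_y^2/s$. Lemma~\ref{lem:moment} yields \eqref{s1}.

For \eqref{s2}, let $B=C(|u^0|^2+2pT\hs^2)$ be the bound on $\|\Theta\|_{2p}$ from Lemma~\ref{lem:moment}. We may assume $B>0$. Let $k_*$ be the first $k\in\{1,\dots,T\}$ with $|u_x^k|^2\le B/\sqrt a$, and let $k_*=\infty$ if there is none.

The event $\{k_*=k\}$ belongs to $\mathcal F_k$. Conditionally on $\mathcal F_k$, the remaining iterates form a run of Algorithm~\ref{alg} started at $z^k$. Apply Lemma~\ref{lem:moment} to this run (nothing is needed if $k=T$) and sum the $p$-th moments over $k$:
\[
\big\||u^T|^2\mathbf 1_{k_*\le T}\big\|_p\le C\big(B/\sqrt a+D_y^2/s+pT\hs^2\big).
\]
If $k_*=\infty$, strong convexity gives $\Theta\ge M_T\ge\hat\mu\sum_{k=1}^T|u_x^k|^2>\sqrt a\,B$. By Markov's inequality this has probability at most $a^{-p}$. Hence
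\[
\big\||u^T|^2\mathbf 1_{k_*=\infty}\big\|_p\le\|\Theta\|_{2p}\,\Prob(k_*=\infty)^{1/(2p)}\le B/\sqrt a .
\]
Adding the two bounds proves \eqref{s2}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:strong}}
We return to the original variables. Every stage satisfies \eqref{default}, so $\eta=1/2$ and the constant $C$ in \eqref{s2} is absolute. Fix $a\ge1$ with $Ca^{-1/2}\le1/8$. Put
\[
\phi(n)=\frac{\|F\|^2D_y^2}{\mu^2n^2}+\frac{p\sigma^2}{\mu^2n}.
\]
For $i\ge1$, let $n_i$ be the length of stage $i$, and let $d_i=\||x-x^*|^2\|_p$ for the point $x$ at which it starts.

Multiply \eqref{s2} by $\beta=a/(\mu n_i)$ and apply it conditionally on the start of stage $i$. Since $\beta/s=4\beta^2\|F\|^2$, Minkowski's inequality gives
\[
d_{i+1}\le\tfrac18d_i+C_1\phi(n_i)
\]
with an absolute constant $C_1$. As $n_{i+1}\le2n_i$, we have $\phi(n_i)\le4\phi(n_{i+1})$. By induction,
\[
d_i\le8^{1-i}|x^0-x^*|^2+8C_1\phi(n_i).
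\]
Let $m$ be the index of the last stage. Applying \eqref{s1} conditionally to that stage,
\[
\|\Gap(\bar x,\bar y)\|_p\le C\mu\big(d_m+\phi(n_m)\big)\le C\mu\big(8^{1-m}|x^0-x^*|^2+\phi(n_m)\big).
\]

At least $T/2\ge2n_0$ iterations are available for the doubling stages, so at least one is run. Thus $m-1\ge\lfloor T/(2n_0)\rfloor\ge T/(4n_0)$, and $8^{1-m}\le e^{-T/(2n_0)}$. A further stage does not fit, so $2n_0+4n_0+\dots+2n_m>T/2$. This gives $n_m>T/8$ and $\phi(n_m)\le64\phi(T)$. The theorem follows from \eqref{markov} with $p=1+\Omega$. \qed

\subsection{Sharpness of the step-size condition}
\subsubsection{Proof of Theorem~\ref{thm:sharp}}
Put $c=\beta s\kappa^2/2>1$, $w=s\kappa/2$ and $\lambda=(c-1)/\beta$. In the original variables, take
\[
\XCal=\{x\in\RR^3:|x_1|+|x_2|+|x_3|\le1\},\quad\YCal=[-w,w]^2,\quad Fx=\kappa(x_1,x_2),\quad l(x)=-\lambda x_3 .
\]
Then $\Phi(x)=w\kappa(|x_1|+|x_2|)-\lambda x_3$. Its minimum is $-\lambda$, attained at $(0,0,1)$.

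Start from $x^0=(1,0,0)$ and $y^0=(-w,-w)$. The first iteration gives
\[
y^1=(w,-w),\qquad x^1=\Pi_\XCal\big[(1-c,\ c,\ c-1)\big]=(0,1,0),
\]
because $(c-1)(-1,1,1)$ is normal to $\XCal$ at $(0,1,0)$. So one iteration rotates both $(x_1,x_2)$ and $y$ by a right angle.

The instance is invariant under this rotation, so every later iteration does the same. Hence $x_3^k=0$ for all $k$. Every convex combination $x$ of the iterates therefore has $\Phi(x)\ge0=\Phi(x^*)+\lambda$. \qed

\section{Conclusions}
SPDHG needs no extrapolation to attain, with high probability and in the full duality gap, the optimal dependence on the coupling matrix and on the noise. This holds for convex and for strongly convex losses, and the critical value of $\beta s\|F\|^2$ is $2$. We have not settled the endpoint $\beta s\|F\|^2=2$ or determined the largest admissible value of $\beta L$.

\begin{thebibliography}{99}
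\bibitem{AHU} K.~J. Arrow, L.~Hurwicz and H.~Uzawa. \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{AFGO} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban and A.~Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. In \emph{NeurIPS}, 2019.
\bibitem{BGP} J.~P. Bailey, G.~Gidel and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In \emph{COLT}, 2020.
\bibitem{BDG} D.~L. Burkholder, B.~J. Davis and R.~F. Gundy. Integral inequalities for convex functions of operators on martingales. In \emph{Proc. Sixth Berkeley Symposium}, vol.~2, 1972.
\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem{CLO} Y.~Chen, G.~Lan and Y.~Ouyang. Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optim.}, 24, 2014.
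\bibitem{PKL} V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32, 2004.
\bibitem{HXY} B.~He, S.~Xu and X.~Yuan. On convergence of the Arrow--Hurwicz method for saddle point problems. \emph{J. Math. Imaging Vision}, 64, 2022.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{Nan1} T.~Nan, S.~Das Gupta, G.~Iyengar and C.~Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855, 2025.
\bibitem{Nan2} T.~Nan, G.~Iyengar, C.~Kroer and S.~Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
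\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem{QLQL} L.~Qiao, T.~Lin, Q.~Qin and X.~Lu. On the iteration complexity analysis of stochastic primal-dual hybrid gradient approach with high probability. arXiv:1801.06934, 2018.
\bibitem{LT} A.~Tyurin, Q.~Pham, V.~Khrulkov and I.~Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{WB} J.~C. Willems and R.~W. Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans. Automat. Control}, 13, 1968.
\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.
\bibitem{Zhao} R.~Zhao. Optimal stochastic algorithms for convex-concave saddle-point problems. arXiv:1903.01687, 2019.
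\bibitem{ZC} M.~Zhu and T.~Chan. An efficient primal-dual hybrid gradient algorithm for total variation image restoration. UCLA CAM Report 08-34, 2008.
\end{thebibliography}

\end{document}
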